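# HOW MANY SPARE ENDMEMBERS? SHARP CONDITIONS AGAINST SPURIOUS UNSATURATED LOCAL MINIMA IN HYPERSPECTRAL SUPER-RESOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperspectral super-resolution is commonly performed by local descent on a non-convex coupled matrix factorization problem. We determine when the local minimizers of this problem are global. Our guarantees concern minimizers whose endmember reflectances lie strictly between 0 and 1. They assume that the model order exceeds the number $m$ of multispectral bands, and that the fine detail of the multispectral image has full rank.

For noise-free data, all such minimizers are global once the model has $m-\mu+1$ more endmembers than the scene, however ill-conditioned the blur. Here $\mu$ is the largest multiplicity of a singular value of the spectral response, so one spare endmember suffices for equalized bands. No smaller count works for all sensors. Without spare endmembers, the guarantee holds if an explicit sensor constant $\kappa$ is below 3. It fails for every periodic blur with $\kappa>3$, provided the image dimensions accommodate the model order. A standard benchmark blur, with periodic boundaries, has $\kappa<2.98$. For arbitrary data we obtain explicit approximation bounds. Counterexamples show that the restrictions on the reflectances and on the model order cannot be dropped.

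***Index Terms*—** Hyperspectral super-resolution, coupled matrix factorization, spurious local minima, overparameterization

## 1. INTRODUCTION

This paper concerns hyperspectral super-resolution (HSR), in which a multispectral (MS) image and a hyperspectral (HS) image of one scene are fused into an image with the better resolution of each. A leading approach fits a single endmember-abundance factorization to both measurements [1, 2]. Wu, Chan, Wai, Ma and Fu [3] showed that inexact block coordinate descent (BCD), with proximal gradient or Frank-Wolfe updates, computes this fit quickly. Their analysis, completed in [4], guarantees stationarity. Recovery theory addresses global minimizers [5], a decoupled procedure [6], or tensor models [7]. This leaves a basic question open: how good are the points at which local descent can get stuck?

For low-rank matrix sensing the answer is well understood [8–12]. In the positive semidefinite case, spurious local minima are excluded if the loss has restricted condition number below 3, and this is sharp [9, 10]. A larger condition number $c$ can be tolerated by multiplying the rank by more than $(c-1)^2/4$ [11]. These theorems do not apply to HSR. The two sensors annihilate many rank-one images, so the restricted condition number is infinite, and the factors are constrained.

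We give, to our knowledge, the first sharp answers for the HSR formulation of [2, 3]. Consider noise-free data with full-rank MS detail, a scene with $\bar N$ endmembers, a model with $N>m$ endmembers, and local minimizers at which no reflectance bound is active.

- If $N\ge\bar N+m-\mu+1$, all of them are global (Theorem 1). The surplus is additive and depends on neither the blur nor $\bar N$. It cannot be lowered (Theorem 4(a)).
- If $N\ge\bar N$ and $\kappa<3$, all of them are global (Theorem 2). At $N=\bar N$ the threshold is sharp for each sensor pair with periodic blur, under mild size conditions (Theorem 4(b)).

Both guarantees extend to arbitrary data as approximation bounds. Theorem 3 adds a computable objective level below which every limit point of inexact BCD with no active reflectance bound is a global minimizer.

Surprisingly, having *few* endmembers is worse. For $3\le N\le m$, spurious minima occur on an open set of scenes, even when $\kappa$ is arbitrarily close to 1 (Theorem 5).

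Our notation is as follows. The $i$th row of $T$ is $t^i$, and $\sigma_i(T)$ is its $i$th largest singular value. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is spectral. The symbols $\dagger$, $\circ$ and $\oplus$ denote the pseudoinverse, entrywise product and block diagonal sum.

## 2. PROBLEM STATEMENT

Let $Y_{\rm M}\in\mathbb R^{m\times L}$ and $Y_{\rm H}\in\mathbb R^{M\times L_{\rm H}}$ be the MS and HS images, with $m<M$ and $2\le L_{\rm H}<L$. The spectral response $F\in\mathbb R^{m\times M}$ has full row rank. The spatial response $G\in\mathbb R^{L\times L_{\rm H}}$ has full column rank, and its columns sum to one. The problem is

$$
\min_{A\in[0,1]^{M\times N},\ S\ge0,\ \mathbf 1^TS=\mathbf 1^T}\ f(A,S):=\tfrac12\|Y_{\rm M}-FAS\|^2+\tfrac12\|Y_{\rm H}-ASG\|^2. \tag{1}
$$

Write $f^\star_N$ for its optimal value, and put $r=N-1$ and $n=L_{\rm H}-1$. The data are *noise-free of order $\bar N$* if $Y_{\rm M}=F\bar A\bar S$ and $Y_{\rm H}=\bar A\bar SG$ for a feasible pair $(\bar A,\bar S)$ with $\bar N$ endmembers.

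A feasible pair is *unsaturated* if all entries of $A$ lie in $(0,1)$. Its abundances may be arbitrarily sparse. If the box constraint is removed from (1), the results of Section 3 hold with the word "unsaturated" deleted.

Let $\Pi$ and $\Pi_0$ be the orthogonal projectors onto $\ker G^T$ and $\ker G^T\cap\mathbf 1^\perp$, respectively. Then $Y_{\rm M}\Pi_0$ is the zero-mean MS detail that the HS sensor cannot see.

**Assumption 1** *The matrix $Y_{\rm M}\Pi_0$ has rank $m$.*

This can be checked on the data. It holds almost surely if $m<L-L_{\rm H}$ and the MS noise has a density.

Two sensor constants will govern the results. Let $\mu$ be the largest multiplicity of an eigenvalue of $FF^T$, and let $\theta_F=\lambda_{\max}(FF^T)$. Let $\eta_-\le\eta_+$ be the extreme eigenvalues of $H=G^TG$. If $H\mathbf 1\propto\mathbf 1$, we take them on $\mathbf 1^\perp$ only. This is the case for periodic convolution followed by uniform downsampling. Define

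$$
e=m-\mu+1,\qquad \kappa=\sqrt{\frac{1+\theta_F/\eta_-}{1+\theta_F/\eta_+}}\ \le\ \sqrt{\frac{\eta_+}{\eta_-}}. \tag{2}
$$

If the MS bands do not overlap, $FF^T$ is diagonal. Rescaling the rows of $F$ and $Y_{\rm M}$ then equalizes the bands and gives $e=1$.

## 3. GLOBAL OPTIMALITY FOR HSR

### 3.1. Removing the Simplex Constraints

An unsaturated endmember simplex can be inflated, so the constraint $S\ge0$ cannot hold a descent method back. A related distinction between interior and boundary factorizations appears in the study of nonnegative rank [13].

**Lemma 1** *An unsaturated local minimizer (respectively, stationary point) of (1) remains so when all constraints except $\mathbf 1^TS=\mathbf 1^T$ are removed.*

*Proof.* Let $(A',S')$ be within distance $\varepsilon$ of $(A,S)$, with $\mathbf 1^TS'=\mathbf 1^T$. Put $J=(1-N\varepsilon)I+\varepsilon\mathbf 1\mathbf 1^T$. For small $\varepsilon$, the pair $(A'J^{-1},JS')$ is feasible, lies within $O(\varepsilon)$ of $(A,S)$, and has product $A'S'$. This proves the claim for local minimizers. Applied along a ray from $(A,S)$, the construction gives a smooth feasible curve with the same objective values as the ray. This proves the claim for stationary points. ∎

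Let $\Phi\in\mathbb R^{N\times r}$ be an orthonormal basis of $\mathbf 1^\perp$. We may now use the unconstrained coordinates

$$
X=AS=a\mathbf 1^T+BC,\qquad a=A\mathbf 1/N,\quad B=A\Phi,\quad C=\Phi^TS.
$$

### 3.2. Removing the Unobserved Directions

Since $I-\Pi=GH^{-1}G^T$, we have

$$
2f=\|XG-Y_{\rm H}\|^2+\|(FXG-Y_{\rm M}G)H^{-1/2}\|^2+\|(FX-Y_{\rm M})\Pi\|^2. \tag{3}
$$

Write $F^TF=U\,{\rm Diag}(p)\,U^T$ with $U$ orthogonal. Call the $m$ rows with $p_i>0$ the *MS rows*, and the others the *null rows*. The first two terms of (3) equal a constant $2g_0\ge0$ plus a sum of squared distances, one for each row of $U^TXG$. The metric for row $i$ is $I+p_iH^{-1}$.

Changing $a$ adds an arbitrary multiple of $\mathbf 1^T$ to each row. Let $\Psi\in\mathbb R^{L_{\rm H}\times n}$ be an orthonormal basis of $\mathbf 1^\perp$. Minimizing over that multiple replaces a metric $K$ by the metric $\widehat K=(\Psi^TK^{-1}\Psi)^{-1}$ on the $\Psi$-coordinates. Put

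$$
\lambda_i=1+p_i/\eta_-,\qquad W_i=\lambda_i^{-1}\,\widehat{(I+p_iH^{-1})},\qquad T={\rm Diag}(\lambda)^{1/2}U^TXG\Psi.
$$

The minimum over $a$ of the first two terms of (3) is then $2g_0+2h(T)$, where

$$
h(T)=\tfrac12\sum_{i=1}^M(t^i-z^i)W_i(t^i-z^i)^T
$$

and $Z\in\mathbb R^{M\times n}$ is determined by the data. Hence every feasible pair with $N'$ endmembers satisfies

$$
f\ge g_0+h(T),\qquad {\rm rank}\,T\le N'-1. \tag{4}
$$

Minimizing $h$ under a rank constraint is a weighted low-rank approximation problem, and such problems can have spurious minima [14]. Our weights, however, have special structure.

**Lemma 2** *(a) We have $\kappa^{-2}I\preceq W_i\preceq I$. The matrix $W_i$ depends on $i$ only through $p_i$, and equals $I$ for null rows.*

*(b) There are $\Omega\succ0$ and $c_i>0$ such that $\kappa^{-1}c_i\Omega\preceq W_i\preceq c_i\Omega$ for all $i$.*

*Proof.* The map $K\mapsto\widehat K$ is monotone and positively homogeneous. If $H\mathbf 1\propto\mathbf 1$, it simply restricts functions of $H$ to $\mathbf 1^\perp$. It therefore suffices to compare scalar functions of $\eta\in[\eta_-,\eta_+]$.

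Part (a) follows from $0\le p_i\le\theta_F$. For (b), put $\omega=1+\theta_F/\eta$ and $\tau=p_i/\theta_F$. Then

$$
\frac{1+p_i/\eta}{\sqrt\omega}=(1-\tau)\omega^{-1/2}+\tau\omega^{1/2}.
$$

Since $\omega$ varies by a factor $\kappa^2$, each summand varies by at most a factor $\kappa$. Take $\Omega=\widehat K$ with $K=(I+\theta_FH^{-1})^{1/2}$. ∎

The next lemma is where $N>m$ matters. Write $R=-\nabla h(T)$, whose rows are $(z^i-t^i)W_i$.

**Lemma 3** *Let $(A,S)$ be unsaturated.*

*(a) If it is stationary and ${\rm rank}(FB)=m$, then $f=g_0+h(T)$, $T^TR=0$ and $RT^T=0$.*

*(b) If it is a local minimizer, $N>m$, and Assumption 1 holds, then ${\rm rank}(FB)=m$. Moreover, $T=\tilde B\tilde C$ for a local minimizer $(\tilde B,\tilde C)\in\mathbb R^{M\times r}\times\mathbb R^{r\times n}$ of $h(\tilde B\tilde C)$.*

*Proof.* (a) By Lemma 1 the gradient in $C$ vanishes. Multiplying it by $\Pi$ gives $(FB)^T(FX-Y_{\rm M})\Pi=0$. Thus the last term of (3) vanishes, together with its gradient. The sum of the first two terms is therefore stationary in $(a,B,C)$. It is strictly convex in $a$, so $a$ is optimal and $f=g_0+h(T)$.

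The linear map
$$
(B,C)\mapsto(\tilde B,\tilde C)=({\rm Diag}(\lambda)^{1/2}U^TB,\ CG\Psi)
$$
is onto. Hence $\tilde B^TR=0$ and $R\tilde C^T=0$.

(b) Suppose ${\rm rank}(FB)<m$. As $r\ge m$, there is $w\ne0$ with $FBw=0$. For small $y\in\ker G^T$, replacing $C$ by $C+wy^T$ changes neither $FX$ nor $XG$. It therefore produces another local minimizer. Subtracting the two gradients in $B$ gives $F^T(FX-Y_{\rm M})yw^T=0$. Hence $(FX-Y_{\rm M})\Pi=0$. But then $Y_{\rm M}\Pi_0=FBC\Pi_0$ has rank less than $m$, a contradiction.

Now take any nearby $(a',B',C')$, with image $X'$. Adding the small matrix $(FB')^\dagger(Y_{\rm M}-FX')\Pi$ to $C'$ annihilates the last term of (3) and preserves the first two. So $(a,B,C)$ locally minimizes the sum of the first two terms. The optimal $a$ depends continuously on $(B,C)$, and the linear map above is open. The claim follows. ∎

### 3.3. Optimality with Spare Endmembers

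We use one known result, specialized to quadratic losses.

**Fact 1** ([12, Theorem 1]) *Let $h$ be a convex quadratic with Hessian at most the identity. Let $(\tilde B,\tilde C)$ be a local minimizer of $h(\tilde B\tilde C)$ with inner dimension $r$. Then $T=\tilde B\tilde C$ and $R=-\nabla h(T)$ satisfy*

$$
T^TR=0,\qquad RT^T=0,\qquad \|R\|_2\le\sigma_r(T). \tag{5}
$$

*In particular, $R=0$ if ${\rm rank}\,T<r$.*

By the Eckart–Young theorem, (5) makes $T$ a best approximation of $T+R$ among matrices of rank at most $r$.

**Theorem 1** *Let $N>m$ and let Assumption 1 hold. Every unsaturated local minimizer of (1) satisfies*

$$
f(A,S)\le N\kappa^8f^\star_{N-e}\qquad\text{and}\qquad f(A,S)\le\kappa^2f^\star_{N-m}. \tag{6}
$$

*In particular, for noise-free data of order $\bar N\le N-e$, it is a global minimizer, whatever the value of $\kappa$.*

The idea is to find a direction in the row space of the fit that the true scene does not use. Stationarity forces the fit to be small in that direction, and (5) then forces the residual to be small.

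*Proof.* Lemmas 2 and 3 give (5) and $f=g_0+h(T)$. We may assume $\sigma:=\sigma_r(T)>0$, since otherwise $h(T)=0$. By (4), it suffices to compare $h(T)$ with $h(T')$ for matrices $T'$ of the appropriate rank.

Let ${\rm rank}\,T'\le r-e$, and put $\Delta=Z-T'$ and $E=Z-T$. Use the subscript 0 for the null rows. Use the subscript 1 for a set of $\mu$ MS rows with equal $p_i$, and let $W$ be their common weight. Then $R_0=E_0$ and $R_1=E_1W$. There remain $m-\mu=e-1$ rows.

The row space of $T$ has dimension $r$. It therefore contains a unit vector $s$ such that $T's=0$ and $d:=Ts$ vanishes on the remaining rows, since these are at most $r-1$ linear conditions. We have $\|d\|\ge\sigma$. From (5) we also have $Rs=0$ and $d^TR=0$. Consequently,

$$
E_0s=0,\qquad d_0=\Delta_0s,\qquad d_1^TR_1=-d_0^TR_0.
$$

Since $d=\Delta s-Es$, it follows that

$$
\begin{aligned}
\|d\|^2&=d^T\Delta s-d_1^TR_1W^{-1}s\\
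&=d^T\Delta s+d_0^TR_0(W^{-1}-I)s\\
&\le\|d\|\,\|\Delta\|_2+\|\Delta\|_2\,\sigma(\kappa^2-1)\ \le\ \kappa^2\|d\|\,\|\Delta\|_2.
\end{aligned}
$$

Thus

$$
\|R\|_2\le\sigma\le\kappa^2\|\Delta\|_2. \tag{7}
$$

Put $D=T'-T$. Projecting $D$ off the column and row spaces of $T$ leaves $\langle R,D\rangle$ unchanged and gives a matrix of rank at most $r$. Hence $\langle R,D\rangle\le\sqrt r\,\|R\|_2\|D\|$. By Lemma 2(a),

$$
h(T)-h(T')\le\langle R,D\rangle-\frac{\|D\|^2}{2\kappa^2}\le\frac{r\kappa^2}{2}\|R\|_2^2\le r\kappa^8h(T').
$$

The last step uses (7) and $\|\Delta\|^2\le2\kappa^2h(T')$. This proves the first bound.

For the second, let ${\rm rank}\,T'\le r-m$. Replace the MS rows of $T'$ by those of $T+R$. The resulting matrix $T''$ has rank at most $r$. The null rows of $T+R$ equal $Z_0$, so

$$
2\kappa^{-2}h(T)\le\|R\|^2\le\|T+R-T''\|^2=\|Z_0-T_0'\|^2\le2h(T').\qquad∎
$$

### 3.4. Optimality without Spare Endmembers

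Lemma 2(a) bounds the condition number of $h$ by $\kappa^2$. Lemma 2(b) lowers this to $\kappa$ by a change of variables that preserves rank. The constant 3 below is then the one known from matrix sensing [9, 10]. We give a direct proof for rectangular matrices and arbitrary data.

**Theorem 2** *Let $N>m$, let Assumption 1 hold, and let $\kappa<3$. Every unsaturated local minimizer of (1) satisfies*

$$
f(A,S)\le\Big(\frac{2\kappa}{3-\kappa}\Big)^2f_N^\star. \tag{8}
$$

*In particular, it is global for noise-free data of order $\bar N\le N$. If moreover $N=\bar N=m+1$ and $\bar SG$ has full row rank, then $AS=\bar A\bar S$.*

*Proof.* Replace each row $t^i$ by $\sqrt{c_i}\,t^i\Omega^{1/2}$, and likewise for $Z$. This preserves ranks and factorized local minimizers. In the new variables, the Hessian $\mathcal W$ of $h$ has spectrum in $[\kappa^{-1},1]$. Thus (5) holds in these variables, and $Z=T+\mathcal W^{-1}R$.

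With $c=(\kappa+1)/2$, we have

$$
\|Z-(T+cR)\|\le\tfrac{\kappa-1}{2}\|R\|.
$$

The nonzero singular values of $T+cR$ are those of $T$ together with those of $cR$. Since $c\ge1$, they dominate those of $T+R$. So $T+cR$ is at distance at least $\|R\|$ from every $T'$ of rank at most $r$. Therefore $\|Z-T'\|\ge\frac{3-\kappa}{2}\|R\|$. Combining this with $2h(T)\le\kappa\|R\|^2$, $2h(T')\ge\kappa^{-1}\|Z-T'\|^2$ and (4) proves (8).

For the last claim, Assumption 1 makes the $m\times m$ matrix $F\bar A\Phi$ invertible. Hence the affine hull of the columns of $\bar A$ has dimension $m$, and $F$ is injective on it. The columns of $ASG=\bar A\bar SG$ affinely span this hull. It is therefore also the affine hull of the $m+1$ columns of $A$. Now $FAS=F\bar A\bar S$ gives $AS=\bar A\bar S$. ∎

### 3.5. Guarantees for Inexact BCD

Define the computable level

$$
\ell=\min\Big\{\sigma_m(Y_{\rm M}\Pi_0),\ \frac{\sigma_r(Y_{\rm H}\Psi)}{1+\kappa^2}\Big\}.
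$$

**Theorem 3** *Let $N>m$. For any $\kappa$, every unsaturated stationary point with $2f<\ell^2$ is a global minimizer of (1).*

*Proof.* If $v^TFB=0$ for a unit vector $v$, then $\sqrt{2f}\ge\|v^TY_{\rm M}\Pi_0\|\ge\ell$. So $FB$ has rank $m$, and Lemma 3(a) applies. Since $\lambda_i\ge1$ and $\|R\|^2\le2h(T)\le2f$,

$$
\sigma_r(T)\ge\sigma_r(XG\Psi)\ge\sigma_r(Y_{\rm H}\Psi)-\sqrt{2f}\ge\kappa^2\|R\|_2.
$$

This is a small-gradient condition of the kind used in [12]. It makes $T$ a best rank-$r$ approximation of $T+\kappa^2R$. For ${\rm rank}\,T'\le r$ we get

$$
2\kappa^2\,\big(h(T')-h(T)\big)\ge\|T'-T-\kappa^2R\|^2-\|\kappa^2R\|^2\ge0.
$$

Apply (4). ∎

The schemes of [3] never increase $f$, and their limit points are stationary [3, 4]. Hence, once an iterate has $2f<\ell^2$, every unsaturated limit point is globally optimal.

Theorems 2 and 3 also give exact optimality under noise. If $N>m$, $\kappa<3$ and $\sqrt{2f^\star_N}<(3-\kappa)\ell/(2\kappa)$, then every unsaturated local minimizer is global.

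## 4. EXAMPLES

We now show that these guarantees are sharp, and then evaluate $\kappa$ for a benchmark. Throughout this section $H\mathbf 1\propto\mathbf 1$.

### 4.1. A Source of Spurious Minima

In eigenbases of $F^TF$ and $GG^T$, the noise-free loss is $\frac12\|X-\bar X\|_w^2$. Here $\|\xi\|_w^2=\sum w_{ij}\xi_{ij}^2$ and $w_{ij}=p_i+q_j$, where the $q_j$ are the eigenvalues of $GG^T$. We use two kinds of columns, both orthogonal to $\mathbf 1$:

- The $n$ *coarse columns* are $G\psi_j/\sqrt{\eta_j}$, where the $\psi_j$ are orthonormal eigenvectors of $H$ in $\mathbf 1^\perp$ with eigenvalues $\eta_j$. They have $q_j=\eta_j>0$.
- The *detail columns* lie in the range of $\Pi_0$. They have $q_j=0$.

Feasibility is not an obstacle. If $X=BC$ has rank at most $r$ and $\varepsilon$ is small, then $\frac12\mathbf 1\mathbf 1^T+\varepsilon^2X$ has the unsaturated factorization

$$
A=\tfrac12\mathbf 1\mathbf 1^T+\varepsilon B\Phi^T,\qquad S=\tfrac1N\mathbf 1\mathbf 1^T+\varepsilon\Phi C>0. \tag{9}
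$$

We apply this rescaling to both the scene and the spurious image.

In this section, $T$ and $Z$ denote matrices in the above coordinates. Suppose that $w\circ(Z-T)=xy^T\ne0$, with $x^TT=0$ and $Ty=0$. Then $T$ is a critical point of $\frac12\|T-Z\|_w^2$ among matrices of its rank. Write $T=BC$ with full-rank factors. The Hessian at a tangent vector $\xi=\dot BC+B\dot C$ is

$$
\mathcal H(\xi)=\|\xi\|_w^2-2x^T\dot B\dot Cy=\|\xi\|_w^2-2x^T\xi T^\dagger\xi y. \tag{10}
$$

Call $T$ *firm* for $Z$ if $\mathcal H(\xi)\ge c\|\xi\|_w^2$ for some $c>0$ and all tangent $\xi$.

If $y$ is supported on coarse columns, firmness survives *padding*. By this we mean replacing $T,Z$ by $T\oplus\sigma I\oplus0$ and $Z\oplus\sigma I\oplus0$, with $\sigma I$ on coarse columns and $\sigma$ large. Indeed, the original block of a tangent vector is tangent at the original $T$. The only new cross term in (10) is $\sigma^{-1}$ times a bilinear form in positively weighted entries outside that block.

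Now let $\pi$ be a positive invertible $k\times k$ matrix whose entries sum to one. Put

$$
\alpha=\pi\mathbf 1,\qquad\beta=\pi^T\mathbf 1,\qquad\tilde\pi={\rm Diag}(\alpha)^{-1/2}\,\pi\,{\rm Diag}(\beta)^{-1/2}.
$$

The matrix $T_\pi=\alpha\beta^T-\pi$ has rank $k-1$, with $\mathbf 1$ as its left and right null vector.

**Lemma 4** *If $\sigma_k(\tilde\pi)>1/2$, then $T_\pi$ is firm for the rank-one target $\alpha\beta^T$ under the weights $1/\pi_{ij}$.*

*Proof.* Here $x=y=\mathbf 1$, and tangent vectors satisfy $\mathbf 1^T\xi\mathbf 1=0$. Since $T_\pi\pi^{-1}v=-v$ for $v\perp\mathbf 1$, (10) becomes

$$
\mathcal H(\xi)=\|\xi\|_w^2+2\,\mathbf 1^T\xi\pi^{-1}\xi\mathbf 1.
$$

Decompose $\xi_{ij}=\pi_{ij}(u_i+v_j)+\xi'_{ij}$, where $\xi'$ has zero row and column sums and $\alpha^Tu=\beta^Tv=0$. The two parts are $w$-orthogonal.

By the Perron–Frobenius theorem, the largest singular value of $\tilde\pi$ is 1 and is simple, with singular vectors $\sqrt\alpha$ and $\sqrt\beta$. Expand $\sqrt\alpha\circ u$ and $\sqrt\beta\circ v$ in the remaining singular vectors. Denote the coefficients by $\hat u_l,\hat v_l$ and the singular values by $\rho_l$. Then

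$$
\begin{aligned}
\mathcal H(\xi)-\|\xi'\|_w^2&=\sum_l\Big[\hat u_l^2+\hat v_l^2+2\rho_l\hat u_l\hat v_l+\tfrac2{\rho_l}(\rho_l\hat u_l+\hat v_l)(\hat u_l+\rho_l\hat v_l)\Big]\\
&=\sum_l\Big[3\hat u_l^2+3\hat v_l^2+2(2\rho_l+\rho_l^{-1})\hat u_l\hat v_l\Big].
\end{aligned}
$$

This is positive definite because $2\rho+\rho^{-1}<3$ for $1/2<\rho<1$. ∎

Rescaling rows and columns preserves rank. Lemma 4 therefore applies whenever $\pi$ is a positive row and column scaling of $[1/w_{ij}]$.

### 4.2. Sharpness of the Two Guarantees

**Theorem 4** *In each case below, there are noise-free data of order $\bar N$, satisfying Assumption 1, for which (1) has an unsaturated local minimizer with $f>0$.*

*(a) $1\le\mu\le m<\bar N$ and $N=\bar N+e-1$, for suitable dimensions, a suitable nonnegative $G$, and a suitable band-averaging $F$ with multiplicity $\mu$.*

*(b) $F,G$ are any sensors with $H\mathbf 1\propto\mathbf 1$, $\kappa>3$ and $m<L-L_{\rm H}$, and $m<N=\bar N\le\min\{M,L_{\rm H}-1\}$.*

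*Proof.* We first find a $k\times k$ block to which Lemma 4 applies. It consists of $k-1$ MS rows, one null row and $k$ coarse columns.

For (b), take $k=2$, the rows with $p\in\{\theta_F,0\}$, and the columns with eigenvalues $\eta_+,\eta_-$. The cross ratio of $[1/w_{ij}]$ is $\kappa^2$. This matrix can therefore be scaled to $\pi\propto\left[\begin{smallmatrix}\kappa&1\\1&\kappa\end{smallmatrix}\right]$, for which $\sigma_2(\tilde\pi)=(\kappa-1)/(\kappa+1)>1/2$.

For (a), take $k=e+1$ and a large integer $\nu$. Let $F$ average disjoint bands of widths $\nu,\nu^2,\dots,\nu^{k-1}$, with the first width used $\mu$ times. Select rows with $p_i=\nu^{-i}$ for $i<k$, and a null row with $p_k=0$. Put $L_{\rm H}=N+1$, $\eta_j=\nu^{-j}$ and

$$
G=\tfrac12\begin{bmatrix}G_0\\G_0\end{bmatrix},\qquad G_0=\mathbf 1\mathbf 1^T/L_{\rm H}+\Psi\,{\rm Diag}\big(\sqrt{2\eta_j}\big)\,\Psi^T.
$$

For large $\nu$ this $G$ is positive, and $H$ has the eigenvalues $\eta_j$ on $\mathbf 1^\perp$. Take $\pi_{ij}\propto\sqrt{\eta_i\eta_j}/(p_i+\eta_j)$ for $i,j\le k$. As $\nu\to\infty$, $\pi$ tends to a diagonal matrix with positive diagonal. Thus $\tilde\pi\to I$.

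In both cases, pad with $\bar N-2$ further rows and coarse columns, including all unused MS rows. This gives a strict local minimizer $T\in\mathbb R^{M\times n}$ of rank $N-1$ for a target $Z$ of rank $\bar N-1$. The MS rows of $T$ are independent, because the left null vector of the block has no zero entry.

Since $\bar N-1\ge m$, we can perturb $Z$ slightly, keeping its rank, so that its MS rows are independent too. A strict local minimizer persists under a small perturbation of the objective. We keep the name $T$ for the nearby local minimizer. It still has positive loss and independent MS rows.

Return to the original spectral basis. Let $Q$ contain the coarse columns, and let $Q_0$ contain $m$ orthonormal detail columns. Define

$$
X=TQ^T+T(FT)^\dagger Q_0^T,\qquad\bar X=ZQ^T+Z(FZ)^\dagger Q_0^T.
$$

These have the ranks of $T$ and $Z$. Also $FXQ_0=F\bar XQ_0=I$, so Assumption 1 holds. For any image $X'$, the loss is at least the weighted loss of $X'Q$ against $Z$, with equality at $X$. Every image of order $N$ has ${\rm rank}(X'Q)\le r$. Hence $X$ is a local minimizer, and (9) completes the proof. ∎

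### 4.3. Few Endmembers

**Theorem 5** *Let $3\le N\le\min\{m,L_{\rm H}-1\}$, $L\ge L_{\rm H}+2$ and $H\mathbf 1\propto\mathbf 1$. Suppose that $FF^T$ and the restriction of $H$ to $\mathbf 1^\perp$ each have at least three distinct eigenvalues. Then, for a nonempty open set of noise-free scenes of order $N$, (1) has an unsaturated local minimizer with $f>0$.*

*Proof.* Choose three MS rows with distinct $p_i$ and three coarse columns with distinct $\eta_j$. The Cauchy matrix $\pi_{ij}\propto1/(p_i+\eta_j)$ is invertible. Factor $T_\pi=b_1c_1^T+b_2c_2^T$. Append one null row and one detail column, and for $t>0$ put

$$
T=BC=\begin{bmatrix}b_1&b_2\\0&t\end{bmatrix}\begin{bmatrix}(c_1+c_2)^T&t\\c_2^T&0\end{bmatrix},\qquad
Z=\begin{bmatrix}\alpha&b_1\\0&t\end{bmatrix}\begin{bmatrix}\beta^T&0\\c_2^T&t\end{bmatrix}.
$$

Then $Z-T=\pi\oplus t^2$. The corner entry has weight zero, so (10) applies with $x$ and $y$ proportional to $(1,1,1,0)^T$.

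Put $u=\dot B^Tx$ and $v=\dot Cy$, so that $x^T\xi=u^TC$ and $\xi y=Bv$. Neither expression involves the corner of $\xi$. Their first three coordinates give $\|u\|,\|v\|\le\gamma\|\xi\|_w$, and their last coordinates give $t|u_1|,t|v_2|\le\gamma\|\xi\|_w$, for a constant $\gamma$ independent of $t$. Therefore

$$
\mathcal H(\xi)=\|\xi\|_w^2-2u^Tv\ge(1-4\gamma^2/t)\|\xi\|_w^2.
$$

So $T$ is firm for large $t$. Pad it with $N-3$ MS rows and coarse columns, obtaining an image $X=BC$ of rank $r$. All columns used are orthogonal to $\mathbf 1$. Criticality and the firmness estimate therefore remain valid when tangent vectors include an offset $\dot a\mathbf 1^T$.

It remains to check that $\|\cdot\|_w$ is a norm on this tangent space. By construction, $FB$ has full column rank, and the rows of $CG$ together with $\mathbf 1^T$ are independent. Thus $\xi G=0$ forces $\dot a$ and the columns of $\dot B$ into the range of $B$. Then $F\xi=0$ forces $\xi=0$.

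Hence $X$ is a strict local minimizer among images of affine dimension $r$, with positive loss. After the rescaling (9), it persists for all nearby scenes. ∎

### 4.4. Saturated Endmembers

Spare endmembers do not remove saturated local minima. Let $M=3$ and $m=1$. Let $G$ average at least five disjoint pixel pairs, so that $\kappa=1$. Let $v_1,\dots,v_4\in\{\pm1\}^3$ be the vertices of a regular tetrahedron. For any $N\ge4$, put $a_j=(\mathbf 1+v_j)/2$ for $j\le4$, and $a_j=\mathbf 1/2$ otherwise.

For $l\le4$, fit both pixels of pair $l$ by $x_l=\frac13\sum_{j\le4,\,j\ne l}a_j$. Let their true value be

$$
\bar a_l=x_l-\varepsilon(F^TF+I/2)^{-1}v_l.
$$

Place the other pixels near $\mathbf 1/2$ so that Assumption 1 holds, and fit them exactly. For small $\varepsilon>0$, this is a noise-free scene with endmembers $\bar a_1,\dots,\bar a_4$.

The gradient $\Gamma$ of the loss in $X$ is $\varepsilon v_l$ on pair $l\le4$, and zero elsewhere. By convexity in $X$, a feasible change $(\dot A,\dot S)$ raises $f$ by at least

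$$
\frac{2\varepsilon}3\sum_{j\le4}\|\dot a_j\|_1+\frac\varepsilon2\sum_{j>4}\sum_{i\le8}\dot s_{ji}+\langle\Gamma,\dot A\dot S\rangle.
$$

Here $\dot s_{ji}\ge0$ for $j>4$ and $i\le8$. For small changes, the first sum dominates the part of the last term with $j\le4$, and the second sum dominates the rest. So this is a local minimizer with $f>0=f^\star_N$.

### 4.5. The Benchmark Blur

The experiments in [3] use an $11\times11$ Gaussian kernel of standard deviation $1.7$, followed by downsampling by 4. They have $m=6$ and $N\in\{9,30\}$.

With periodic boundaries, $H$ is a Kronecker product of two circulant matrices. The unnormalized one-dimensional kernel has autocorrelations $3.0132$, $0.7529$ and $0.0095$ at lags 0, 4 and 8, to four decimals. The symbol of each factor is thus proportional to

$$
3.0132+1.5058\cos\omega+0.0190\cos2\omega\ \in\ [1.525,\ 4.539].
$$

By (2), $\kappa<2.98$ for every $F$. Theorem 2 therefore covers these sensors and model orders.

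The margin is thin. If the narrowest MS band averages six HS bands, then $\kappa\approx2.6$ for a large image. Widening the standard deviation to $1.8$ gives $\kappa\approx3.2$. Theorem 4(b) then yields spurious minima, and Theorem 1 says how many spare endmembers remove them.

## 5. CONCLUSION

We obtained sharp conditions under which the unsaturated local minimizers of the standard HSR factorization are global. For noise-free data with full-rank MS detail and $N>m$, either $m-\mu+1$ spare endmembers or $\kappa<3$ suffices, and neither number can be improved. Both conditions yield approximation bounds for arbitrary data.

We have not shown that inexact BCD avoids saturation, or saddle points above the level of Theorem 3. The case $\kappa=3$ is not settled here. For $N>m+1$, an optimal fit determines the image only under further assumptions on the scene [5, 6].

## 6. REFERENCES

[1] N. Yokoya, T. Yairi, and A. Iwasaki, "Coupled nonnegative matrix factorization unmixing for hyperspectral and multispectral data fusion," *IEEE Trans. Geosci. Remote Sens.*, vol. 50, no. 2, pp. 528–537, 2012.

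[2] Q. Wei, J. Bioucas-Dias, N. Dobigeon, J.-Y. Tourneret, M. Chen, and S. Godsill, "Multiband image fusion based on spectral unmixing," *IEEE Trans. Geosci. Remote Sens.*, vol. 54, no. 12, pp. 7236–7249, 2016.

[3] R. Wu, C.-H. Chan, H.-T. Wai, W.-K. Ma, and X. Fu, "Hi, BCD! Hybrid inexact block coordinate descent for hyperspectral super-resolution," in *Proc. IEEE ICASSP*, 2018.

[4] R. Wu, H.-T. Wai, and W.-K. Ma, "Hybrid inexact BCD for coupled structured matrix factorization in hyperspectral super-resolution," *IEEE Trans. Signal Process.*, vol. 68, 2020. arXiv:1909.09183.

[5] H. Liu, R. Wu, and W.-K. Ma, "Is there any recovery guarantee with coupled structured matrix factorization for hyperspectral super-resolution?" arXiv:1907.12728, 2019.

[6] Q. Li, W.-K. Ma, and Q. Wu, "Hyperspectral super-resolution: Exact recovery in polynomial time," in *Proc. IEEE Workshop Stat. Signal Process.*, 2018, pp. 378–382.

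[7] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and W.-K. Ma, "Hyperspectral super-resolution: A coupled tensor factorization approach," *IEEE Trans. Signal Process.*, vol. 66, 2018. arXiv:1804.05307.

[8] S. Bhojanapalli, B. Neyshabur, and N. Srebro, "Global optimality of local search for low rank matrix recovery," in *Proc. NeurIPS*, 2016.

[9] R. Y. Zhang, S. Sojoudi, and J. Lavaei, "Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery," *J. Mach. Learn. Res.*, vol. 20, 2019. arXiv:1901.01631.

[10] R. Y. Zhang, "Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime," arXiv:2104.10790.

[11] R. Y. Zhang, "Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization," arXiv:2207.01789.

[12] W. Ha, H. Liu, and R. F. Barber, "An equivalence between stationary points for rank constraints versus low-rank factorizations," arXiv:1812.00404v1, 2018.

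[13] K. Kubjas, E. Robeva, and B. Sturmfels, "Fixed points of the EM algorithm and nonnegative rank boundaries," *Ann. Statist.*, vol. 43, no. 1, 2015.

[14] N. Srebro and T. Jaakkola, "Weighted low-rank approximations," in *Proc. ICML*, 2003.
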